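# MULTI-TASK BEST ARM IDENTIFICATION WITH RISK CONSTRAINT FOR ANY NUMBER OF TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-task best arm identification with risk constraint, an agent must find in each of $M$ tasks the arm of largest mean among those satisfying given quantile constraints. All $M$ answers must be right with probability $1-\delta$. The optimal sample complexity is known to first order when $M$ is fixed and $\delta\to0$. We determine it for all $M$ and $\delta$ together. In a local minimax sense it equals $(1-\delta)\Psi$, where $\Psi$ is a sum of $M$ explicit convex programs. The error is $O(\sqrt{M\Psi}+M\log L)$ with $L\approx\log(M/\delta)$, uniformly over tasks in a compact set, and the order of the square-root term cannot be improved. The formula shows that a task pays for multiplicity only against alternatives that occur among the other tasks. One strategy attains it without knowing the instance. That strategy can beat every method that solves the tasks separately by an arbitrarily large factor.

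## 1 INTRODUCTION

Best arm identification (BAI) is often run on many problems at once, for instance to select an effective and safe treatment for each of many patient groups. The paper *Multi-task Best Arm Identification with Risk Constraint* (Anonymous, n.d.), which we call MTRC, formalizes this setting. Its main result is that $\mathcal H^*(\mathcal P)\log(1/\delta)$ samples are necessary (its Theorem 1) and sufficient (its Theorem 3) to first order, as $\delta\to0$ on a fixed instance $\mathcal P$.

That limit cannot see any interaction between tasks, because $\mathcal H^*$ is the sum of the single-task complexities. Once $\log M$ is comparable to $\log(1/\delta)$, there is a first-order gap between this lower bound and the cost $\mathcal H^*\log(M/\delta)$ of solving each task at level $\delta/M$. We show that in general neither expression is the sample complexity.

Our contributions are the following.

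- We give a formula for the sample complexity that holds uniformly in $M$ and $\delta$, with the exact leading constant (Theorem 1). Its lower bound (Theorem 2) can exceed that of MTRC by a factor of order $\log M$.
- We give one strategy that attains the formula (Theorem 3), and show that the main remainder term has optimal order (Proposition 3).
- We prove that solving tasks jointly saves samples at first order, even though no relation between them is assumed (Propositions 1 and 2). MTRC examines this question only numerically, in its Appendix D.4.

**Best arm identification.** The small-$\delta$ theory is due to Chernoff (1959), Kaufmann et al. (2016) and Garivier & Kaufmann (2016). Degenne et al. (2019) give finite-confidence bounds, and Degenne & Serré (2026) find the exact rate in general dominated models. These results identify the optimal constant for a fixed instance, and hence for fixed $M$.

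**Moderate confidence.** The closest works are Simchowitz et al. (2017) and Chen et al. (2017). For Gaussian top-$k$ selection with shuffled labels, their lower bounds charge each arm the logarithm of the number of nearby arms on the other side of the cut. Those bounds hold up to constant factors, as does the gap-entropy characterization of single-task BAI (Aronow et al., 2026). Malloy & Nowak (2014) obtain sharp constants for sparse recovery with two known distributions. In our problem the distributions are unknown, and each task has its own allocation problem.

**Multiple testing.** Borrowing strength across unrelated problems goes back to Robbins (1951). Fixed-sample procedures gain power by estimating the number of true nulls (Finner & Gontscharuk, 2009) or by discarding conservative nulls (Zhao et al., 2019). Our stopping rule applies the first idea separately in each small cell of the parameter space. In sequential settings, Liu & Song (2026) study second-order optimality as the error level vanishes, and Lin et al. (2026) study adaptive sampling under false discovery rate control.

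## 2 PROBLEM FORMULATION

There are $M$ tasks, each with $K$ arms and $S\ge1$ constraints. Arm $i$ of task $a$ has an objective $X^a_i$ and constraint variables $Y^a_{i1},\dots,Y^a_{iS}$. It is feasible if the $\phi$-quantile of every $Y^a_{ij}$ is at most $b$, where $\phi\in(0,1)$. As MTRC observes, this means $F^a_{ij}:=\mathbb P(Y^a_{ij}\le b)\ge\phi$ for all $j$.

A task thus consists of $D=K(S+1)$ *streams* $s=(i,j)$, where $j=S+1$ denotes the objective. Its parameter $\theta=(\theta_s)$ lists the means $\mu_i=\mathbb E X_i$ and the probabilities $F_{ij}$. At each step the agent draws one independent sample from one stream of one task.

**Assumption 1.** *Each objective belongs to a known regular one-parameter exponential family. The family may depend on the arm but not on the task, and all families have the same open interval $\mathcal I$ of means. Each $Y^a_{ij}$ has a continuous density, and $F^a_{ij}\in(0,1)$.*

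Inside $\mathcal O=\mathcal I^K\times(0,1)^{KS}$ define, for $i\in[K]$,
$$\mathcal T_i=\{\min_jF_{ij}>\phi,\text{ and every }k\ne i\text{ has }\mu_k<\mu_i\text{ or }\min_jF_{kj}<\phi\}.$$
Let $\mathcal T_0=\{\min_jF_{kj}<\phi\text{ for all }k\}$, which corresponds to the answer "no arm is feasible". These sets are open and disjoint. Let $\mathcal T$ be their union, and write $i^*(\theta)=i$ on $\mathcal T_i$.

**Assumption 2.** *The instance $\mathcal P=(\theta^1,\dots,\theta^M)$ lies in $\mathcal T^M$.*

A strategy, possibly randomized, is *$\delta$-correct* if on every such instance its sample count $\tau$ is almost surely finite and all its answers are right with probability at least $1-\delta$.

We measure efficiency on instances whose tasks lie in a compact set $\Theta\subset\mathcal T$. Correctness is always required on all of $\mathcal T^M$. Put
$$L=1+\lceil\log(M/\delta)\rceil .$$
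Let $\mathcal U(\mathcal P)$ contain the instances in $\Theta^M$ that, after reordering their tasks, agree with $\mathcal P$ to within $1/L$ in every coordinate. Define
$$\mathrm{OPT}(\mathcal P,\delta)=\inf_{\delta\text{-correct strategies}}\ \sup_{\mathcal P'\in\mathcal U(\mathcal P)}\mathbb E_{\mathcal P'}[\tau].\tag{1}$$
The strategy in (1) may be tailored to $\mathcal P$. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ when the tasks of $\mathcal P$ itself are presented in uniformly random order.

**Remark 1.** The supremum in (1) includes all laws of the $Y^a_{ij}$ with the given parameters. Our upper bound holds for all of them. Under $\bar{\mathbb P}$ we use the densities $Fg_-+(1-F)g_+$, where $g_-$ and $g_+$ are fixed continuous densities supported below and above $b$. Their likelihood ratios are those of the Bernoulli variables $\mathbb I(Y\le b)$.

**Additional notation.** Let $d_s(x,y)$ be the Kullback–Leibler divergence between the laws of stream $s$ with parameters $x$ and $y$, extended by continuity to endpoint values of $x$. For a constraint it is the Bernoulli divergence $\mathrm{kl}(x,y)$. For $n\in\mathbb R_+^D$ put $|n|=\sum_sn_s$ and
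$$I_n(\theta,\lambda)=\sum_sn_sd_s(\theta_s,\lambda_s),\qquad G(\theta,n)=\inf_{\lambda\in\mathcal O\setminus\mathcal T_{i^*(\theta)}}I_n(\theta,\lambda).$$
The *rivals* of task $a$ are $\mathcal R_a=\{a':i^*(\theta^{a'})\ne i^*(\theta^a)\}$. Positive constants $c,C$ depend only on $\Theta,K,S,\phi$ and the families, and may change between lines. They never depend on $M$, $\delta$ or $\mathcal P\in\Theta^M$.

## 3 SAMPLE COMPLEXITY

This section states the formula and its consequences. The proofs are in Appendix B.

### 3.1 THE FORMULA AND ITS LOWER BOUND

When $i^*(\theta)=i\ge1$, splitting the complement of $\mathcal T_i$ into its defining pieces gives
$$G(\theta,n)=\min\Big\{\min_{j\le S}n_{ij}\mathrm{kl}(F_{ij},\phi),\ \min_{k\ne i}\Big[g_{k}(n)+\sum_{j:F_{kj}<\phi}n_{kj}\mathrm{kl}(F_{kj},\phi)\Big]\Big\}.$$
Here $g_k(n)=\inf_x\sum_{l\in\{i,k\}}n_{l,S+1}d_{l,S+1}(\mu_l,x)$ if $\mu_k<\mu_i$, and $g_k=0$ otherwise. This is $\min(V_1,\dots,V_4)$ in the notation of MTRC. By homogeneity its complexity is
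$$\mathcal H^*(\mathcal P)=\sum_ah(\theta^a),\qquad h(\theta)=\min\{|n|:G(\theta,n)\ge1\}.$$

We add one constraint to each task's program:
$$T_a=\min\Big\{|n|:\ G(\theta^a,n)\ge\log\frac1\delta,\quad\sum_{a'\in\mathcal R_a}e^{-I_n(\theta^a,\theta^{a'})}\le\delta\Big\}.\tag{2}$$
This is a convex program in $D$ variables. Set
$$\Psi=\sum_{a=1}^MT_a,\qquad\rho=\sqrt{M\Psi}+M\log L .$$

**Theorem 1.** *Under Assumptions 1–2, for all $M\ge1$, $\delta\in(0,1)$ and $\mathcal P\in\Theta^M$,*
$$\big|\mathrm{OPT}(\mathcal P,\delta)-(1-\delta)\Psi\big|\le C\rho .$$
*The upper bound is attained by a strategy that knows neither $\mathcal P$ nor $\Theta$.*

The lower bound comes from a statement about $\mathcal P$ itself.

**Theorem 2.** *If $\mathcal P\in\Theta^M$ contains $J$ distinct task parameters, every $\delta$-correct strategy satisfies*
$$\bar{\mathbb E}[\tau]\ge(1-\delta)\Psi-C\rho-CM\min\{\log J,\log(1/\delta)\}.$$

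The last term is $O(\rho)$ when $\delta$ is fixed or $J$ is polynomial in $L$. In those cases Theorem 1 holds even if the perturbation in (1) is removed and only reordering is allowed.

**Technical novelty.** Changing one task, as in the usual argument, yields only the first constraint of (2). We obtain the second in two ways. The first counts the orderings of an instance in which one task has been replaced by a copy of a rival (Lemma 3). The second shows that some rivals produce initial data distributed exactly like that of the task, and that finding them all requires reading further in almost every candidate (Lemma 4). Neither argument loses a constant factor in the sample count.

### 3.2 THE COST OF MANY TASKS

**Proposition 1.** *Let $m_a=\max(1,|\mathcal R_a|)$. There is $\kappa>0$, independent of $M$, $\delta$ and $\mathcal P\in\Theta^M$, such that*
$$c\log(m_a/\delta)\le T_a\le C\log(m_a/\delta),$$
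$$\mathcal H^*\log\frac1\delta\le\Psi\le\mathcal H^*\max\Big\{\log\frac1\delta,\ \frac{\log(M/\delta)}{1+\kappa}\Big\}.$$

Call a strategy *separate* if it treats each task using only that task's samples and independent randomness. The procedure used for a task may depend on its position, on $M$ and on $\delta$.

**Proposition 2.** *For $\delta\le1/2$, every separate $\delta$-correct strategy satisfies $\bar{\mathbb E}[\tau]\ge\mathcal H^*\log(M/(5\delta))$.*

**Insights.** By Proposition 1, $\rho=o(\Psi)$ whenever $\log(\min_am_a/\delta)/\log L\to\infty$. This covers $\delta\to0$ with $M$ fixed. It also covers $M\to\infty$ with arbitrary $\delta$, provided at least $M^\varepsilon$ tasks have an answer other than the most common one, for some fixed $\varepsilon>0$.

Suppose next that $\delta\le1/2$, $M\to\infty$ and $\log M\ge\varepsilon\log(1/\delta)$. Then on every instance in $\Theta^M$, in random order, separate strategies are suboptimal by a factor of at least $1+\min(\varepsilon,\kappa)-o(1)$. No improvement of single-task algorithms can close this gap.

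**Comparison to previous work.** If $M\le\delta^{-\kappa}$, then $\Psi=\mathcal H^*\log(1/\delta)$ exactly. Theorem 1 therefore recovers the asymptotic value found in MTRC, adds a remainder $O(M\sqrt{\log(1/\delta)})$ as $\delta\to0$, and extends it to polynomially many tasks. For larger $M$ it gives the value that replaces it. The lower bound of MTRC holds for each ordering of the tasks, whereas ours is averaged over orderings.

## 4 THE OPTIMAL STRATEGY

The strategy first estimates how many tasks lie in each region of the parameter space. It then demands more evidence against the crowded regions. The proofs are in Appendix C.

**Audit.** Cut the real line into half-open intervals at the points $k/L$, for integers $|k|\le L^2$. Taking products partitions $\mathcal O$ into at most $Z=(2L^2+2)^D$ *cells* $Q=\prod_sQ_s$. Let $Q(\lambda)$ be the cell containing $\lambda$, and let $d_s(x,Q_s)=\inf_{y\in Q_s}d_s(x,y)$.

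Select each task independently with probability $L^{-3}$, and sample each stream of a selected task $L^3$ times. A selected task with empirical parameter $\tilde\theta$ *votes* for every cell $Q$ such that $L^3d_s(\tilde\theta_s,Q_s)\le\log(4D)$ for all $s$. If $Q$ receives $v(Q)$ votes, set
$$\beta(Q)=\Gamma\Big(\frac{2L^4Z(1+v(Q))}{\delta}\Big),\qquad\text{where }\ \Gamma(x)=\frac L{L-1}\log(L^Dx).\tag{3}$$

**Stopping rule and decision rule.** Suppose a task has counts $N_s\ge1$ and empirical parameter $\hat\theta$. Answer $i$ is *certified* for the thresholds $\beta$ if
$$I_N(\hat\theta,\lambda)\ge\beta(Q(\lambda))+\sum_s\log\big(2N_s(N_s+1)\big)\quad\text{for all }\lambda\in\mathcal O\setminus\mathcal T_i.\tag{4}$$
If several answers are certified, we take the smallest.

**Sampling rule.** A *sweep* draws one sample from each stream of a task. Given a guess $i$ of the answer, put
$$U=\max_{Q\not\subset\mathcal T_i}\beta(Q),\qquad R=\lceil\sqrt U\rceil,\qquad\gamma(k)=U^{1/4}k^{-3/4}.$$
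The *plan* is a solution of the linear program
$$\min_{n\ge0}|n|\quad\text{s.t.}\quad\sum_sn_s\big[d_s(\hat\theta_s,Q_s)+\gamma(N_s)\big]\ge\beta(Q)\quad\text{for all }Q\not\subset\mathcal T_i.\tag{5}$$
Optimistic planning follows Degenne et al. (2019). The horizon-dependent bonus avoids a logarithmic factor, as in Audibert & Bubeck (2009).

---

**Algorithm 1** Audit-and-Certify

1. With probability $\delta-\delta/L$, return arbitrary answers and stop.
2. Run the audit and compute $\beta$.
3. For each task, starting from fresh samples:
   - **Guess.** Sweep until some answer $i$ is certified for the constant threshold $\Gamma(L^2)$. Discard these samples.
   - **Plan.** Make $R$ sweeps. Then repeat $R$ times: solve (5) and, if $|n|\le U^2$, draw $\lceil n_s/R\rceil$ more samples from each stream $s$.
   - **Certify.** Keeping the samples of the planning stage, sweep until an answer is certified for $\beta$. Return that answer.

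---

**Lemma 1.** *Algorithm 1 is $\delta$-correct for all $M$ and $\delta$.*

**Sample complexity.** The next bound holds for every ordering of the tasks.

**Theorem 3.** *Under Assumptions 1–2, for every compact $\Theta\subset\mathcal T$ and all $M$, $\delta$ and $\mathcal P\in\Theta^M$, Algorithm 1 satisfies*
$$\mathbb E_{\mathcal P}[\tau]\le(1-\delta)\Psi+C\rho .$$

**Remark 2.** Step 1 serves only to match the factor $1-\delta$. Without it, the error probability is at most $\delta/L$ and the expected cost is at most $\Psi+C\rho$.

## 5 AN EXAMPLE AND SHARPNESS OF THE BOUNDS

Take $K=2$, $S=1$ and unit-variance Gaussian objectives, and give every arm the same constraint parameter $F>\phi$. Half of the tasks have means $(\Delta/2,-\Delta/2)$ and half have $(-\Delta/2,\Delta/2)$.

Let $n_1,n_2$ be the objective counts and $n_3$ the count of the best arm's constraint. The constraints of (2) become
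$$\frac{n_1n_2}{n_1+n_2}\frac{\Delta^2}2\ge\log\frac1\delta,\qquad n_3\,\mathrm{kl}(F,\phi)\ge\log\frac1\delta,\qquad(n_1+n_2)\frac{\Delta^2}2\ge\log\frac M{2\delta}.$$
Hence $h=8/\Delta^2+1/\mathrm{kl}(F,\phi)$ and
$$T_a=\frac1{\Delta^2}\max\Big\{8\log\frac1\delta,\ 2\log\frac M{2\delta}\Big\}+\frac{\log(1/\delta)}{\mathrm{kl}(F,\phi)}.\tag{6}$$
Up to $M=2\delta^{-3}$, the number of tasks does not affect $T_a$. The cost of verifying the risk constraint never involves $M$.

For fixed $\delta\le1/2$ and $M\to\infty$, the costs per task compare as follows.

| Quantity | Samples per task, to first order |
|---|---|
| Lower bound of MTRC | $O(1)$ |
| Optimum, attained by Algorithm 1 | $(1-\delta)\,2\Delta^{-2}\log M$ |
| Any separate strategy | at least $\big(8\Delta^{-2}+1/\mathrm{kl}(F,\phi)\big)\log M$ |

The ratio of the last row to the optimum exceeds $4$, and it is unbounded as $F\downarrow\phi$.

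**Proposition 3.**

*(a) In this example take $\Delta=2$, $\delta=1/k$ and $M=2k^3$. For large $k$, every $\delta$-correct strategy has $\bar{\mathbb E}[\tau]\ge\Psi+c\sqrt{M\Psi}$.*

*(b) There are a compact $\Theta$ and a sequence of instances with $\delta\to0$ and $\log M=O(\log(1/\delta))$ on which tailored $\delta$-correct strategies have $\bar{\mathbb E}[\tau]\le\Psi-cM\log(1/\delta)$.*

Part (a) shows that the term $\sqrt{M\Psi}$ in Theorem 1 is necessary. Part (b) shows that neither the last term of Theorem 2 nor the perturbation in (1) can be dropped in general. The proof is in Appendix D.

## 6 CONCLUSION

The sample complexity of multi-task BAI with risk constraint is governed by (2). Each task must exclude every alternative at level $\delta$, and it must exclude its actual rivals at total level $\delta$.

The results have three limitations. The constants depend on $K$, $S$ and the compact set, so vanishing gaps and growing numbers of arms are not covered. We do not claim that the term $M\log L$ is optimal. The grid in Algorithm 1 has size exponential in $D$, and a practical version remains to be designed.

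## A NOTATION AND PRELIMINARY FACTS

We view each stream as a pre-drawn i.i.d. sequence that is read in order. The empirical parameter of its first $k$ entries is $\hat\theta_s(k)$, and $\xi_s(k)=k(\hat\theta_s(k)-\theta_s)$, with $\xi_s(0)=0$. Distances are in the supremum norm, and $\mathbf 1$ is the all-ones vector.

Choose $r>0$ so that the closed ball of radius $3r$ about each $\theta\in\Theta$ lies in $\mathcal T_{i^*(\theta)}$. Let $B_0\subset\mathcal O$ be a compact box containing these balls. We take the same side for all objective coordinates, and sides containing $\phi$ for the constraint coordinates. Let $B\subset\mathcal O$ be a compact box with $B_0$ in its interior.

**(F1) Regularity.** If $\sigma_s^2$ is the variance function, then $d_s(x,y)=\int_x^y(z-x)\sigma_s^{-2}(z)\,dz$. So $d_s(x,y)$ increases as $y$ moves away from $x$. On $B$ it is $C_0$-Lipschitz in each argument, for some $C_0\ge1$, and lies between $c(x-y)^2$ and $C(x-y)^2$. The natural parameters $\eta_s$ and each central moment are bounded on $B$. For counts $n$, the log-likelihood ratio of $\theta$ against $\lambda$ is
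$$I_n(\theta,\lambda)+\sum_s\big(\eta_s(\theta_s)-\eta_s(\lambda_s)\big)\xi_s(n_s).\tag{7}$$

**(F2) Chernoff bound.** For $y\ge0$ we have $\mathbb P(k\,d_s(\hat\theta_s(k),\theta_s)\ge y)\le2e^{-y}$. Hence $\mathbb P(|\hat\theta_s(k)-\theta_s|>\varepsilon)\le2e^{-ck\varepsilon^2}$ for $\theta\in\Theta$ and $\varepsilon\le r$.

**(F3) Separation.** If $\theta\in\Theta$, $\|x-\theta\|\le r$ and $\lambda\notin\mathcal T_{i^*(\theta)}$, then $I_{\mathbf 1}(x,\lambda)\ge c$. Consequently, if $y\ge0$ and $n$ satisfies
$$G(\theta^a,n)\ge\log(1/\delta)-y,\qquad\sum_{a'\in\mathcal R_a}e^{-I_n(\theta^a,\theta^{a'})}\le\delta e^{y},\tag{8}$$
then $n+(y/c)\mathbf 1$ is feasible for (2), so $T_a\le|n|+Cy$. Taking $n=0$ gives $T_a\le C\log(m_a/\delta)\le CL$.

**(F4) Clipping.** The set $\mathcal O\setminus\mathcal T_i$ is a union of sets defined by weak inequalities between two objective means, or between some $F_{kj}$ and $\phi$. The coordinatewise projection $\pi$ onto $B_0$ therefore maps it into itself. By (F1), the infimum defining $G(\theta,n)$ for $\theta\in\Theta$ can be restricted to $B_0$. Also, $\mathcal T\setminus\mathcal T_i$ is dense in $\mathcal O\setminus\mathcal T_i$: make the relevant inequalities strict, then remove any remaining ties.

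We also use the elementary inequality (see Benjamini et al., 2006)
$$\mathbb E\big[(1+\mathrm{Bin}(m,p))^{-1}\big]\le\frac1{(m+1)p}.\tag{9}$$

Finally, Kaufmann et al. (2016, Lemma 1) gives the following. Suppose a strategy errs with probability at most $\delta\le1/2$ on two instances with different answers. Then the sum over streams of the expected count under the first instance, times the divergence from the first instance to the second, is at least
$$\mathrm{kl}(\delta,1-\delta)\ge\log\frac1{2.4\delta}.\tag{10}$$

**Lemma 2.** *If $\mathcal P,\mathcal P'\in\Theta^M$ and $\|\theta^a-\theta'^a\|\le1/L$ for all $a$, then $|T_a(\mathcal P)-T_a(\mathcal P')|\le C$.*

*Proof.* If $L<1/r$, both values are bounded. Otherwise the two instances have the same answers. An optimizer for either instance has $|n|\le CL$. By (F1) and (F4) it satisfies (8) for the other instance with $y=C$. ∎

## B SAMPLE COMPLEXITY ANALYSIS

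### B.1 TWO CHANGES OF MEASURE

Fix a $\delta$-correct strategy and present the tasks in random order. Let $\mathcal E$ be the event that all answers are right. For task $a$, wherever it is placed, let $N^a$ be its final count vector and $\xi^a_s$ its centered sums. Let $\Lambda^a(\lambda)$ be the log-likelihood ratio of $\theta^a$ against $\lambda$ on its observed samples. Write $m(\lambda)\ge0$ for the number of tasks of $\mathcal P$ equal to $\lambda$.

**Lemma 3.** *If $\lambda\in\mathcal T$ and $i^*(\lambda)\ne i^*(\theta^a)$, then*
$$\bar{\mathbb E}\big[\mathbb I(\mathcal E)e^{-\Lambda^a(\lambda)}\big]\le\frac{\delta}{m(\lambda)+1}.$$

*Proof.* Write $\theta=\theta^a$. Let $\mathcal W$ be the set of distinct orderings of $\mathcal P$. Let $\mathcal W'$ be the corresponding set after one copy of $\theta$ is replaced by $\lambda$.

Replacing the entry at position $p$ maps the pairs $(w,p)$ with $w\in\mathcal W$, $w_p=\theta$ bijectively onto the pairs $(w',p)$ with $w'\in\mathcal W'$, $w'_p=\lambda$. There are $|\mathcal W'|(m(\lambda)+1)$ such pairs. The random ordering and the position of task $a$ form a uniform pair $(w,p)$.

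For a given pair, changing measure turns $\mathbb E_w[\mathbb I(\mathcal E)e^{-\Lambda^a(\lambda)}]$ into the probability, under $w'$, of returning the answers of $w$. On that event the output is wrong for $w'$ at position $p$ and nowhere else. For fixed $w'$ these events are disjoint as $p$ varies, so their probabilities sum to at most $\delta$. Sum over $w'$ and divide by the number of pairs. ∎

**Lemma 4.** *Let $A,A'$ be nonempty sets of tasks, each of diameter at most $1/L$, with no answer in common. Let $\theta$ and $\lambda$ be the parameters of a member of $A$ and a member of $A'$. There is a constant $C_1$ such that, for every $y\ge1$ and every integer vector $n\ge0$ with $|n|\le\max_aT_a$,*
$$\sum_{a\in A}\bar{\mathbb P}\Big(\mathcal E,\ N^a=n,\ \sum_s|\xi^a_s(n_s)|\le y\Big)\le\frac{|A|}{|A'|}e^{I_n(\theta,\lambda)+C_1y}.$$

The idea of making rivals imitate a task is related to the tilting argument of Simchowitz et al. (2017). The ratio supermartingale below is of the kind used by Barber & Candès (2015).

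*Proof.* Call the first $n_s$ entries of each stream $s$ the *prefix* of a task, and let $p_\vartheta$ be its density under parameter $\vartheta$. Let $\mathcal S$ be the set of prefixes whose sums, centered at $\theta$, have total absolute value at most $y+|n|/L$. The event in the lemma implies that the prefix of $a$ lies in $\mathcal S$. We may assume $q:=\mathbb P_\theta(\mathcal S)>0$.

By (7), (F1) and $|n|\le CL$, there is a constant $C_2$ such that on $\mathcal S$,
$$e^{-C_2y}\le\frac{p_\theta}{p_{\theta^a}}\le e^{C_2y}\quad(a\in A),\qquad\frac{p_\theta}{p_{\theta^a}}\le e^{I_n(\theta,\lambda)+C_2y}\quad(a\in A').$$
Put $\alpha_a=e^{-C_2y}$ for $a\in A$ and $\alpha_a=e^{-I_n(\theta,\lambda)-C_2y}$ for $a\in A'$. Using independent coins hidden from the strategy, *mark* each task $a\in A\cup A'$ with prefix $z$ with probability
$$\alpha_a\,\mathbb I(z\in\mathcal S)\,p_\theta(z)/p_{\theta^a}(z).$$
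This number is at most $1$. It is at least $e^{-2C_2y}$ when $a\in A$ and $z\in\mathcal S$. Tasks are marked independently with probabilities $\alpha_aq$, and every marked task has the same prefix law $\mathbb P_\theta(\cdot\mid\mathcal S)$.

Condition on the set of marked tasks, on the positions and data of the other tasks, and on the prefix found at each remaining position. The marked tasks are then assigned uniformly to the remaining positions. Call such a position *closed* until the strategy reads beyond its prefix. At that moment reveal which task occupies it. Given everything revealed so far, the assignment to closed positions remains uniform.

Let $u$ and $k$ count the closed positions holding tasks of $A$ and of $A'$. When a position is opened and $k\ge1$, the expected new value of $u/(k+1)$ is
$$\frac u{u+k}\cdot\frac{u-1}{k+1}+\frac k{u+k}\cdot\frac uk=\frac u{k+1}.$$
When $k=0$ the ratio decreases. It is therefore a bounded supermartingale.

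A correct output identifies which closed positions hold tasks of $A'$. If $u_\tau\ge1$, this has conditional probability at most $\binom{u_\tau+k_\tau}{k_\tau}^{-1}\le1/(k_\tau+1)$. The initial counts $u_0,k_0$ are independent binomials, so (9) gives
$$\bar{\mathbb E}[u_\tau\mathbb I(\mathcal E)]\le\bar{\mathbb E}\Big[\frac{u_0}{k_0+1}\Big]\le\frac{|A|}{|A'|}e^{I_n(\theta,\lambda)}.$$
Given the ordering and all data, a task satisfying the event in the lemma is marked with probability at least $e^{-2C_2y}$, and it then counts toward $u_\tau$. The claim follows with $C_1=2C_2$. ∎

### B.2 PROOF OF THEOREM 2

Put $\chi=\min\{\log J,\log(1/\delta)\}$ and $\Xi_a=\sum_s\max_{k\le T_a}|\xi^a_s(k)|$. Doob's inequality gives $\bar{\mathbb E}\,\Xi_a\le C\sqrt{T_a}$.

We construct exceptional events $\mathcal X_a$ with $\sum_a\bar{\mathbb P}(\mathcal X_a)\le2M/L$ and the following property. On $(\mathcal E\setminus\mathcal X_a)\cap\{|N^a|\le T_a\}$, the vector $N^a$ satisfies (8) with
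$$y_a=C(\Xi_a+\log L+\chi).$$

*First inequality of (8).* Choose a $1/L$-net $\mathcal N$ of $(\mathcal T\setminus\mathcal T_{i^*(\theta^a)})\cap B$, inside that set, with $|\mathcal N|\le CL^D$. Apply Lemma 3, Markov's inequality and a union bound. Outside an event of probability $1/L$, on $\mathcal E$ we have
$$\Lambda^a(\lambda)\ge\log(1/\delta)-\log(L|\mathcal N|)\quad\text{for all }\lambda\in\mathcal N.$$
By (7), $I_{N^a}(\theta^a,\lambda)\ge\Lambda^a(\lambda)-C\Xi_a$. By (F1) and (F4), passing from the net to the infimum defining $G$ costs at most $C_0|N^a|/L\le C$.

*Second inequality when $\chi=\log J$.* Apply the same argument to the at most $J$ distinct rival parameters $\lambda$. Outside an event of probability $1/L$,
$$I_{N^a}(\theta^a,\lambda)\ge\log(m(\lambda)/\delta)-\log(LJ)-C\Xi_a$$
for all of them. The sum in (8) is then at most $\delta LJ^2e^{C\Xi_a}$.

*Second inequality when $\chi=\log(1/\delta)$.* Partition the tasks into at most $CL^D$ groups, each with diameter at most $1/L$ and a single answer. Fix a representative of each group, and let $x=C_3\log L$.

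Consider groups $A,A'$ with different answers and representatives $\theta,\lambda$, and one of the at most $CL^D$ vectors $n$ allowed in Lemma 4. Define $y$ by
$$I_n(\theta,\lambda)+C_1y=\log|A'|-x .$$
If $y\ge1$, add the event of Lemma 4 to $\mathcal X_a$ for each $a\in A$. Over all choices, these events have total probability at most $CML^{2D}e^{-x}$. This is at most $M/L$ for a large enough $C_3$.

Outside these events, the value of $y$ for $n=N^a$ is below $1+\Xi_a$. Hence
$$|A'|e^{-I_{N^a}(\theta,\lambda)}\le e^{x+C_1(1+\Xi_a)}.$$
Replacing the representatives by the actual parameters changes $I_{N^a}$ by at most $C$. Summing over $A'$ bounds the sum in (8) by $e^{C(\log L+\Xi_a)}\le\delta e^{y_a}$.

*Conclusion.* By (F3), $|N^a|\ge T_a-Cy_a$ on $\mathcal E\setminus\mathcal X_a$, the case $|N^a|>T_a$ being trivial. Therefore
$$\bar{\mathbb E}[\tau]\ge\sum_aT_a\big(1-\delta-\bar{\mathbb P}(\mathcal X_a)\big)-C\sum_a\big(\sqrt{T_a}+\log L+\chi\big).$$
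The bounds $T_a\le CL$ and $\sum_a\sqrt{T_a}\le\sqrt{M\Psi}$ finish the proof. ∎

### B.3 PROOF OF THEOREM 1

By Lemma 2, $\Psi$ and $\rho$ vary by at most $CM$ over $\mathcal U(\mathcal P)$. Theorem 3 then gives the upper bound.

For the lower bound, partition the tasks into at most $CL^D$ groups of diameter at most $1/L$. Replace each task by a fixed member of its group. The new instance has $\log J\le C\log L$, and all its orderings lie in $\mathcal U(\mathcal P)$. Apply Theorem 2 to it. ∎

### B.4 PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1.* The upper bound on $T_a$ is in (F3). The lower bound follows from $G(\theta^a,n)\le C|n|$ and $I_n(\theta^a,\theta^{a'})\le C|n|$. Dropping the second constraint of (2) gives $\Psi\ge\mathcal H^*\log(1/\delta)$.

Let $\theta,\lambda\in\Theta$ have different answers. Put $\lambda'=\lambda+t(\theta-\lambda)$ with $t=r/\operatorname{diam}B$. Then $\lambda'$ has the same answer as $\lambda$. The integral formula in (F1) gives, for a constant $\kappa>0$,
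$$d_s(\theta_s,\lambda_s)-d_s(\theta_s,\lambda'_s)\ge ct(\lambda_s-\theta_s)^2\ge\kappa\,d_s(\theta_s,\lambda'_s).$$
Thus $I_n(\theta,\lambda)\ge(1+\kappa)G(\theta,n)$. It follows that any $n$ with $G(\theta^a,n)\ge\max\{\log(1/\delta),\log(M/\delta)/(1+\kappa)\}$ is feasible for (2). ∎

*Proposition 2.* Let $\delta_p$ be the supremum over $\mathcal T$ of the error probability at position $p$. Independence gives $\prod_p(1-\delta_p)\ge1-\delta$. Hence $\delta_p\le\delta$ and $\sum_p\delta_p\le-\log(1-\delta)\le2\delta$.

By (10) and (F4), position $p$ uses at least $h(\theta)\log(1/(2.4\delta_p))$ samples in expectation on task $\theta$. Its task is uniformly distributed over the $M$ tasks, so
$$\bar{\mathbb E}[\tau]\ge\frac{\mathcal H^*}M\sum_p\log\frac1{2.4\delta_p}\ge\mathcal H^*\log\frac M{4.8\delta},$$
where the last step is Jensen's inequality. ∎

## C ANALYSIS OF THE OPTIMAL STRATEGY

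### C.1 PROOF OF LEMMA 1

**Lemma 5.** *Fix nonnegative thresholds $\beta$ and a task $\theta\in\mathcal T$.*

*(a) If $\beta(Q(\theta))=\Gamma(x)$, then under any sampling rule the probability that a wrong answer is ever certified is at most $1/x$.*

*(b) Let $\theta\in\Theta$ and $U=\max\{\beta(Q):Q\not\subset\mathcal T_{i^*(\theta)}\}$. Starting from at most $w$ samples, an answer is certified within $\nu+C(1+U+\log(1+w))$ sweeps, where $\nu$ is a random variable with $\mathbb E\nu\le C$.*

*Proof.* (a) Let $E_s=\sup_{k\ge1}[k\,d_s(\hat\theta_s(k),\theta_s)-\log(2k(k+1))]$. These variables are independent. By (F2) and a union bound, $\mathbb P(E_s>y)\le e^{-y}$ for $y\ge0$, so $\mathbb Ee^{(1-1/L)E_s}\le L$.

If a wrong answer is certified, then (4) with $\lambda=\theta$ gives $\sum_sE_s\ge\Gamma(x)$. By Markov's inequality this has probability at most $L^De^{-(1-1/L)\Gamma(x)}=1/x$.

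(b) Let $\nu\ge1$ be the least integer such that $|\hat\theta_s(k)-\theta_s|\le r$ for all $s$ and all $k\ge\nu$. By (F2), $\mathbb E\nu\le C$. After $t\ge\nu$ sweeps, (F3) shows that the left side of (4) for the true answer is at least $ct$. The right side is at most $U+C\log(2+w+t)$. ∎

Since $v(Q)\le M$, definition (3) gives
$$\max(1,\log L)\le\beta(Q)\le\log\frac{\max(1,v(Q))}\delta+C\log L\le CL .\tag{11}$$
The planning stage draws at most $U^2+2DR\le CU^2$ samples. Lemma 5(b), with $\Theta$ the finite set of tasks, therefore shows that Algorithm 1 terminates on every instance.

Suppose that cell $Q$ contains $m_Q$ tasks. By (F2), each of them votes for $Q$ with probability at least $1/(2L^3)$, independently of the others. So (9) gives $\mathbb E[1/(1+v(Q))]\le2L^3/(m_Q+1)$.

The final answers are certified on samples independent of the audit. By Lemma 5(a), steps 2 and 3 err with probability at most
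$$\sum_Qm_Q\,\frac{\delta}{2L^4Z}\,\mathbb E\Big[\frac1{1+v(Q)}\Big]\le\frac\delta L .$$
Adding the probability $\delta-\delta/L$ from step 1 proves Lemma 1. ∎

### C.2 PROOF OF THEOREM 3

**Lemma 6.** *For $\theta\in\Theta$ and $U\ge1$, there is a random variable $W\ge1$ with $\mathbb EW^8\le C$ such that*
$$C_0|\hat\theta_s(k)-\theta_s|\le\gamma(k)+W/\sqrt U\qquad\text{for all }s\text{ and }k\ge1.$$

*Proof.* Put $u_k=\max(1,U/k)$ and
$$V=C_0\sqrt U\,\max_s\sup_ku_k^{-5/8}|\hat\theta_s(k)-\theta_s|.$$
The Doob and Marcinkiewicz–Zygmund inequalities give $\mathbb E\max_{2^j\le k<2^{j+1}}|\hat\theta_s(k)-\theta_s|^{48}\le C2^{-24j}$. Hence
$$\mathbb EV^{48}\le C\sum_{j\ge0}\min\{(2^j/U)^6,(U/2^j)^{24}\}\le C.$$
For $u\ge1$ we have $Vu^{5/8}\le u^{3/4}+V^6$, as one sees by comparing $V$ with $u^{1/8}$. Also $u_k^{3/4}\le1+\sqrt U\gamma(k)$. So $W=1+V^6$ has the required properties. ∎

We now bound the expected cost of steps 2 and 3 of the algorithm.

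*Step 1: reductions.* The audit costs $DM$ samples in expectation. By Lemma 5, each guess costs at most $C\log L$ in expectation and is wrong with probability at most $L^{-2}$. Whatever the audit and the guess return, the last two stages cost at most $CL^2$ per task in expectation. Wrong guesses therefore contribute $O(M)$ in total. The same bound proves the theorem for bounded $L$, so we assume that $L$ is large. By (11), $U$ is then large too.

By (F2) and $M\le e^L$, there is a constant $C$ such that all audited estimates are within $C/L$ of the truth, except with probability $2De^{-L}$. That exception also contributes $O(M)$.

From now on, condition on an accurate audit. By (F1), a cell that receives a vote from task $a'$ lies entirely within $C/L$ of $\theta^{a'}$. In particular it lies in $B_0\cap\mathcal T_{i^*(\theta^{a'})}$.

*Step 2: the relevant cells.* Fix a task $\theta=\theta^a$ and condition on the correct guess $i$. Let $\mathcal Q$ consist of the cells that meet $B_0$ and are not contained in $\mathcal T_i$. They lie in $B$ and have diameter at most $1/L\le r$.

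Any other cell $Q\not\subset\mathcal T_i$ has no votes. Choose $\lambda\in Q\setminus\mathcal T_i$ and let $Q'=Q(\pi(\lambda))$. Then $Q'\in\mathcal Q$ by (F4), and $\beta(Q')\ge\beta(Q)$. In each coordinate, either $Q'_s=Q_s$ or $Q_s$ lies beyond the endpoint $\pi(\lambda)_s$ of the side of $B_0$. Thus $d_s(x_s,Q'_s)\le d_s(x_s,Q_s)$ for $x\in B_0$. While $\hat\theta\in B_0$, it suffices to consider $\mathcal Q$ in (5) and in the cellwise bounds used to verify (4). Also $U=\max_{\mathcal Q}\beta$.

Each $Q\in\mathcal Q$ has a side at distance at least $2r$ from the corresponding coordinate of $\theta$. Hence
$$\sum_sd_s(x_s,Q_s)\ge c\qquad\text{whenever }\|x-\theta\|\le r.\tag{12}$$

*Step 3: comparison with $T_a$.* Write $f_s(Q)=d_s(\theta_s,Q_s)$ and
$$T^\circ=\min\Big\{|n|:\sum_sn_sf_s(Q)\ge\beta(Q)\text{ for all }Q\in\mathcal Q\Big\}.$$
By (12) and the boundedness of $f_s$, we have $cU\le T^\circ\le CU$.

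Let $n^*$ solve (2) and let $Q\in\mathcal Q$. If $v(Q)=0$, any $\lambda\in Q\setminus\mathcal T_i$ satisfies $I_{n^*}(\theta,\lambda)\ge\log(1/\delta)$. If $v(Q)\ge1$, every voter is a rival of $a$, because $Q\not\subset\mathcal T_i$. The second constraint of (2) then gives a voter $a'$ with $I_{n^*}(\theta,\theta^{a'})\ge\log(v(Q)/\delta)$.

In both cases all of $Q$ is within $C/L$ of the point found. Since $|n^*|\le CL$, (F1) and (11) give
$$\sum_sn^*_sf_s(Q)\ge\log\frac{\max(1,v(Q))}\delta-C\ge\beta(Q)-C\log L .$$
By (12), it follows that
$$T^\circ\le T_a+C\log L.\tag{13}$$

*Step 4: cost of the planning stage.* Apply Lemma 6 to the samples of the last two stages. The event $W>U^{1/4}$ has probability at most $CU^{-2}$. On it these stages cost at most $C(U^2+\nu)$, so it contributes $O(1)$.

Assume now that $W\le U^{1/4}$. After the first $R$ sweeps, $\|\hat\theta-\theta\|\le2U^{-1/8}\le r$ at all times, and
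$$|d_s(\hat\theta_s,Q_s)-f_s(Q)|\le\gamma(N_s)+W/\sqrt U\qquad(Q\in\mathcal Q).\tag{14}$$
An optimizer for $T^\circ$ therefore misses each constraint of (5) by at most $CW\sqrt U$. By (12), adding $CW\sqrt U\,\mathbf 1$ makes it feasible. So the plan $n^t$ in each round $t$ satisfies
$$|n^t|\le T^\circ+CW\sqrt U\le CU\le U^2 .$$
All rounds are executed, and the stage draws at most $T^\circ+CW\sqrt U$ samples.

*Step 5: evidence collected.* Let $N^t$ be the counts after round $t$. Each round adds at most $C\sqrt U$ to a count that is already at least $\sqrt U$, so $N^t_s\le CN^{t-1}_s$. Therefore
$$\sum_{t=1}^R\frac{n^t_s}R\gamma(N^{t-1}_s)\le C\sum_{k\le CU}\gamma(k)\le C\sqrt U .$$
Average the constraints (5) over the $R$ rounds and apply (14). For every $Q\in\mathcal Q$ this gives
$$\sum_sN^R_sf_s(Q)\ge\beta(Q)-CW\sqrt U .$$

After $p\le U$ further sweeps, the counts $N$ are at most $CU$, so $N_s\gamma(N_s)\le C\sqrt U$. By (12) and (14),
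$$\sum_sN_sd_s(\hat\theta_s,Q_s)\ge\beta(Q)+cp-CW\sqrt U .$$
The last sum in (4) is at most $C\log U$. So answer $i$ is certified once $p=\lceil C'W\sqrt U\rceil$, for a suitable constant $C'$. This value of $p$ is at most $U$, because $W\le U^{1/4}$ and $U$ is large.

*Step 6: summation.* The last two stages cost at most $T^\circ+C\sqrt U$ in expectation. By (13) and $U\le CT^\circ$, this is at most $T_a+C(\sqrt{T_a}+\log L)$. Summing over tasks and adding the costs from Step 1 gives $\Psi+C\rho$.

This cost is incurred with probability $1-\delta+\delta/L$. Since $\Psi/L\le CM$, the theorem follows. ∎

## D PROOF OF PROPOSITION 3

In both parts $\delta=1/k$, $\ell=\log k$ and $k\to\infty$.

### D.1 THE SQUARE-ROOT TERM

By (6), $T_a=2\ell+\ell/\mathrm{kl}(F,\phi)$, so $\sqrt{M\Psi}$ has order $M\sqrt\ell$. By (10), the best arm's constraint needs at least $\ell/\mathrm{kl}(F,\phi)-C$ samples in expectation. It remains to show that the number $n$ of objective samples of a task satisfies $\bar{\mathbb E}n\ge2\ell+c\sqrt\ell$. By symmetry consider a task with means $(1,-1)$. We may assume $\bar{\mathbb E}n\le3\ell$.

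Record each objective observation $X$ as $X-1$ for arm 1 and as $-X-1$ for arm 2. In order of observation, these values can be realized as one i.i.d. standard normal sequence, with partial sums $\zeta_j$. Once all other randomness is included in the initial $\sigma$-field, $n$ is a stopping time for this sequence. Wald's identities give $\bar{\mathbb E}\zeta_n=0$ and $\bar{\mathbb E}\zeta_n^2\le3\ell$.

The log-likelihood ratios against the means $(0,0)$ and $(-1,1)$ are $n/2+\zeta_n$ and $2n+2\zeta_n$. Apply Lemma 3 to both, reaching the boundary point $(0,0)$ by Fatou's lemma. The resulting bounds are at most $\delta$ and $\delta^4$. By Markov's inequality, outside an event of probability at most $\delta+2/\ell\le3/\ell$,
$$n/2+\zeta_n\ge\ell-\log\ell,\qquad2n+2\zeta_n\ge4\ell-\log\ell.\tag{15}$$
Together these imply
$$n\ge2\ell-2\log\ell-\tfrac32\zeta_n+\tfrac12|\zeta_n| .$$
By Cauchy–Schwarz, the exceptional event changes the expectation of the right side by $O(1)$. Hence
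$$\bar{\mathbb E}n\ge2\ell-2\log\ell+\tfrac12\bar{\mathbb E}|\zeta_n|-C .$$

Let $j=\lfloor\ell\rfloor$. If (15) holds and $n<j$, then $\max_{t\le j}\zeta_t\ge\ell/2-\log\ell$. Kolmogorov's inequality thus gives $\bar{\mathbb P}(n<j)\le C/\ell$. By Jensen's inequality and Cauchy–Schwarz,
$$\bar{\mathbb E}|\zeta_n|\ge\bar{\mathbb E}|\zeta_{n\wedge j}|\ge\bar{\mathbb E}|\zeta_j|-\sqrt{j\,\bar{\mathbb P}(n<j)}\ge c\sqrt\ell .$$
This proves (a). ∎

### D.2 TAILORED STRATEGIES

Take $K=S=1$, $\phi=1/2$, equal objective means, $m=k^4$ and $M=m^7$. Give $m$ tasks the constraint parameters $q_j=1/4-j/m^2$ for $j\in[m]$, and give the others the parameter $3/4$. The second constraint of (2) gives, for large $k$,
$$\Psi\ge(1-o(1))\frac{5M\ell}{\mathrm{kl}(3/4,1/4)}>9M\ell .$$

*The strategy.* Sample each task's constraint at most $m^5$ times. The task *passes*, and its sampling ends, when the likelihood ratio of $3/4$ is simultaneously at least $8/\delta$ against $1/2$ and at least $m\ell$ against $1/4$.

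*Accept* if exactly $m$ tasks fail to pass and their empirical parameters match $q_1,\dots,q_m$ one-to-one within $1/(4m^2)$. In that case declare exactly the passing tasks feasible. Otherwise run Algorithm 1 afresh at level $\delta/2$.

*Correctness.* Consider any instance. By Hoeffding's inequality, except with probability $o(\delta)$, all $m^5$-sample estimates are accurate to within $1/(8m^2)$. By Ville's inequality, each infeasible task passes with probability at most $\varepsilon=\delta/8$, independently of the others.

Let $c_j$ count the tasks with $|F-q_j|<1/(2m^2)$, and let $c_0$ count the remaining infeasible tasks. With accurate estimates, acceptance requires that exactly one task in each of these $m$ classes fails to pass and that all other infeasible tasks pass. The answers are then wrong only if $t=c_0+\sum_{j\ge1}(c_j-1)\ge1$. In that case the probability of such an acceptance is at most
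$$\varepsilon^{c_0}\prod_{j\ge1}c_j\varepsilon^{c_j-1}\le(2\varepsilon)^t\le\delta/4 .$$
The total error is at most $\delta/4+\delta/2+o(\delta)\le\delta$ for large $k$.

*Cost on the given instance.* By Hoeffding's inequality, a feasible task uses in expectation at most
$$(1+o(1))\max\Big\{\frac{\ell}{\mathrm{kl}(3/4,1/2)},\ \frac{4\ell}{\mathrm{kl}(3/4,1/4)}\Big\}<7.7\,\ell$$
samples. The infeasible tasks use at most $m^6=o(M)$ samples in total.

By Ville's inequality, each infeasible task passes with probability at most $1/(m\ell)$. If none passes and the estimates are accurate, the strategy accepts. So the fallback, whose expected cost is $O(M\ell)$, runs with probability $o(1)$. The total expected cost is at most $8M\ell\le\Psi-M\ell$, which proves (b). ∎
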